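# Avoiding the Cartesian Product in Join Inference with Few Equality Patterns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In interactive join inference, a user labels tuples of the Cartesian product of two relations until her equijoin is identified. Existing strategies save her effort but operate on the whole product. We ask when the machine can avoid it.

Call the set of equalities satisfied by a tuple its *type*. For two relations with $N$ rows and $k$ attributes in total, we compute all $K$ types, with multiplicities and witnesses, in expected time $O(kKN)$ and without error. This information suffices to run the local and lookahead strategies of Bonifati, Ciucanu, and Staworko. A second algorithm tolerates rare types: if $j$ types cover all but $E$ tuples, it takes expected time $O(kj(N+E)\log^2N)$.

Consequently, on an instance where $q$ questions always suffice, inference takes expected time $O(k2^qN)$. Lowering the base 2, even at a polynomial cost in $k$, would give a truly subquadratic algorithm for Orthogonal Vectors on $L$ vectors of dimension $o(\log^2L)$. For semijoins, we show a similar barrier on instances where one question suffices, for algorithms asking polynomially fewer than $N$ questions.

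## 1. INTRODUCTION

A user who cannot write a join may still recognize two rows that belong together. Bonifati, Ciucanu, and Staworko [5] build on this observation: the system presents tuples of $R\times P$, the user labels them, and the process ends when every label is determined. Their algorithm takes the Cartesian product as input, and its halt condition quantifies over that product. In their experiments the product has up to $9.6\times10^8$ tuples, while the best strategy asks at most 25 questions.

In this paper, we ask whether *an instance that is easy for the user is also easy for the machine*. Tuples that satisfy the same equalities, i.e., that have the same type, are interchangeable during inference. An instance requiring few questions has few types, and sampling finds the common ones. The difficulty is to know that none is missing, since the goal query may select a single tuple.

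Consider a dispatcher who wants to match parcels with vans (Figure 1).

| *City* | *Day* |
|---|---|
| Oslo | Mon |
| Rome | Tue |

| *Stop* | *Shift* |
|---|---|
| Oslo | Tue |
| Rome | Tue |
| Bern | Wed |

Figure 1: The relations *Parcel* and *Van*.

Let $a$ be the equality *City* = *Stop* and let $b$ be *Day* = *Shift*. Suppose that sampling has revealed the types $\varnothing$, $\{a\}$, and $\{b\}$. The corresponding joins have 6, 2, and 2 tuples, exactly as if each of these types occurred twice. Their sizes give no sign of the fourth type, $\{a,b\}$.

However, the two tuples of the join on $a$ satisfy *three* equalities in total, so one of them has a larger type. This total can be computed in linear time, however large the join is. We prove that such totals, taken over the joins on the known types, always reveal whether a type is missing.

Our *main contributions* are as follows, for $N$ rows, $k$ attributes, and $K$ types:

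- We characterize the completeness of a list of types containing $\varnothing$ by two aggregates per listed type. The characterization also locates the rows that take part in unseen types.
- We compute all types and their multiplicities in expected time $O(kKN)$. If $j$ types cover all but $E$ tuples, we do so in expected time $O(kj(N+E)\log^2N)$. Both algorithms are always correct, and neither needs to know $K$, $j$, or $E$.
- We deduce that inference takes expected time $O(k2^qN)$, where $q$ is the optimal worst-case number of questions. We reduce Orthogonal Vectors in dimension $o(\log^2L)$ to improving the exponent of $K$ or of $2^q$.
- For semijoins, we reduce Orthogonal Vectors to inference with truly subquadratic time and truly sublinearly many questions on instances with $q=1$.

Section 2 fixes the notation. Section 3 develops the test for unseen types, and Section 4 gives the algorithms. Sections 5 and 6 contain the reductions, and Section 7 concludes.

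### Related work

The setting comes from [5] and was extended to several relations in [6]. Bshouty et al. [7] bound the number of questions needed for arbitrary predicates. Their algorithm is efficient given a set of *critical points*, one for each realizable truth pattern. For equijoins over a given instance, these are the witnesses that we compute.

When each attribute is compared only with itself, types are the *agree sets* of dependency discovery [18]. With richer comparisons they form the *evidence set* [15]. HyFD [14], Hydra [3], and FDhits [4] avoid many pairwise comparisons by sampling and then validating the dependencies suggested by the sample. We borrow this plan of sampling and then completing. However, the suggested dependencies are minimal transversals and can be exponentially more numerous than the types. We know of no worst-case bound linear in both $N$ and $K$ in this literature.

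The closest algorithmic work concerns sparse Möbius transforms. The algorithms of Chakrabarty and Huang [8] and Wendler et al. [17] can be applied to the function $\theta\mapsto|R\bowtie_\theta P|$. For relations with $n$ and $m$ attributes, they then recover the types from $O(nmK)$ join sizes. We have not seen this application in print, but we regard it as the bound to beat. Erginbas et al. [10] need fewer evaluations for polynomials of low degree. Here the monomials are the complements of the types, so the degree is typically close to $nm$. Our first algorithm costs as much as $O(K)$ joins, which removes the factor $nm$. Our second can cost far less than one join per type.

We also use Möbius inversion on a poset [16], fingerprints in the style of Freivalds [11], and iterated sampling in the style of Clarkson [9]. Locating nonzero entries by recursive zero tests is familiar from the correction of matrix products [13], and blockwise encodings of Orthogonal Vectors are standard [1]. To our knowledge, Lemma 3.3 and the resulting bounds are new.

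## 2. PRELIMINARIES

An instance $I$ consists of nonempty relations $R(A_1,\dots,A_n)$ and $P(B_1,\dots,B_m)$. We call their elements *rows*, and we call the elements of $D=R\times P$ *tuples*. Let $N=|R|+|P|$ and $k=n+m$. Logarithms are binary, and $[\cdot]$ is the indicator of a condition.

A *predicate* is a subset $\theta$ of $\Omega=\{A_1,\dots,A_n\}\times\{B_1,\dots,B_m\}$. The *type* of a tuple $t=(r,p)$ is its most specific predicate [5]:
$$T(t)=\{(A_i,B_j)\mid r[A_i]=p[B_j]\}.$$
The predicate $\theta$ *selects* $t$ if $\theta\subseteq T(t)$, and $R\bowtie_\theta P$ is the set of selected tuples.

Let $K$ be the number of distinct types, and let $E_j$ be the number of tuples whose type is not among the $j$ most frequent. The *join ratio* [5] is the average size of the $K$ types. The *census* of $I$ lists each type together with its number of tuples and one such tuple, its *witness*.

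An *inference algorithm* receives $R$ and $P$ and may ask, at unit cost, whether an unknown goal predicate selects a tuple. It must output a predicate with the same result on $I$ as the goal. We write $\mathit{opt}(I)$ for the least worst-case number of questions of a deterministic strategy for $I$, with no limit on computation.

We use a RAM with words of $O(\log kN)$ bits and uniform random integers. Each value fits in a word. Dictionaries use hashing, so all running times are expected times.

A type is a disjoint union of *blocks*, one for each value common to the two rows. A block is the product of the two sets of attributes holding that value. We store a type in $O(k)$ words by giving each attribute the number of its block, in order of first occurrence, or 0 if it has none. Computing a type or its size, intersecting two types, and testing inclusion then take $O(k)$ time.

## 3. DETECTING UNSEEN TYPES

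Throughout this section, $F$ consists of $\varnothing$ and some types. A tuple is *exceptional* if its type is not in $F$.

### 3.1 Two aggregates over a join

For $U\subseteq D$ and $\theta\in F$, define
$$\mathit{cnt}_\theta(U)=\sum_{t\in U}[\theta\subseteq T(t)],\qquad \mathit{sum}_\theta(U)=\sum_{t\in U}[\theta\subseteq T(t)]\cdot|T(t)|.$$
A *subinstance* is a pair $R'\subseteq R$, $P'\subseteq P$. We write $N'=|R'|+|P'|$. For a row $x$ of the subinstance, $D'_x$ is the set of tuples of $R'\times P'$ that contain $x$.

**Lemma 3.1** *Given $\theta\in F$ and a subinstance, the values $\mathit{cnt}_\theta(D'_x)$ and $\mathit{sum}_\theta(D'_x)$ for all its rows $x$ can be computed in time $O(kN')$.*

*Proof.* A row that is not constant on its attributes in some block of $\theta$ gets two zeros. Group the other rows by their values on the blocks. The join is the disjoint union of the products $R_g\times P_g$ over the groups $g$.

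Let $f_g(v)$ be the number of cells of $P_g$ holding the value $v$. For $r\in R_g$,
$$\mathit{cnt}_\theta(D'_r)=|P_g|,\qquad \mathit{sum}_\theta(D'_r)=\sum_{i=1}^n f_g(r[A_i]).$$
The rows of $P'$ are treated symmetrically. Each cell is read a constant number of times. ∎

### 3.2 A characterization

For $\tau\subseteq\Omega$, define integers $u_\theta(\tau)$, $\theta\in F$, by the triangular system
$$\sum_{\sigma\in F,\ \sigma\supseteq\theta}u_\sigma(\tau)=[\theta\subseteq\tau]\qquad(\theta\in F).\tag{1}$$
It has a unique solution, obtained by treating $F$ in order of decreasing size.

**Lemma 3.2** *Let $\theta\in F$ and $\tau\subseteq\Omega$.*

1. *If $\tau\in F$, then $u_\theta(\tau)=[\theta=\tau]$.*
2. *If $\theta\not\subseteq\tau$, then $u_\theta(\tau)=0$.*
3. *If $\theta$ is maximal among the members of $F$ contained in $\tau$, then $u_\theta(\tau)=1$.*

*Proof.* The values in item 1 satisfy (1). Item 2 follows by downward induction, because no superset of $\theta$ is contained in $\tau$. In item 3, all terms of (1) with $\sigma\ne\theta$ vanish by item 2. ∎

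The *excess* of $U\subseteq D$ at $\theta\in F$ is
$$\mathit{ex}_\theta(U)=\sum_{t\in U}\bigl(|T(t)|-|\theta|\bigr)\,u_\theta(T(t)).$$

In Figure 1, with $F=\{\varnothing,\{a\},\{b\}\}$, the tuple of type $\{a,b\}$ contributes $1$ at $\{a\}$, $1$ at $\{b\}$, and $-2$ at $\varnothing$. Contributions can thus have either sign. The key fact is that they cannot cancel at every member of $F$.

**Lemma 3.3** *If $U$ has no exceptional tuple, then $\mathit{ex}_\theta(U)=0$ for all $\theta\in F$. Otherwise, $1\le\mathit{ex}_\theta(U)\le nm|U|$ for some $\theta\in F$.*

*Proof.* By Lemma 3.2(1), a tuple that is not exceptional contributes zero to every excess.

Suppose that $U$ has exceptional tuples. Consider the members of $F$ contained in the type of at least one of them. This family contains $\varnothing$, so it has a maximal member $\theta$.

Let $t\in U$ be exceptional. If $\theta\not\subseteq T(t)$, then $t$ contributes zero at $\theta$. Otherwise $\theta$ is maximal among the members of $F$ contained in $T(t)$, so $t$ contributes $|T(t)|-|\theta|$. This lies between 1 and $nm$ because $T(t)\notin F$. The second case occurs for at least one $t$. ∎

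### 3.3 Certifying and filtering

The numbers $u_\theta(\tau)$ may be large, so we compute modulo $Q=k^2N^6$. Note that $Q>nm|D|$.

**Lemma 3.4** *Given $F$ and a set $Z\subseteq D$, one can decide without error, in time $O(k|F|(N+|F|+|Z|))$, whether $Z$ contains every exceptional tuple. If it does, one also obtains the number of tuples of each type in $D\setminus Z$.*

*Proof.* Let $U=D\setminus Z$. Compute every $\mathit{cnt}_\theta(U)$ and $\mathit{sum}_\theta(U)$ by summing the values of Lemma 3.1 over $R$ and subtracting the contributions of $Z$. Put
$$c_\theta=\sum_{t\in U}u_\theta(T(t)),\qquad d_\theta=\sum_{t\in U}|T(t)|\,u_\theta(T(t)).$$
By (1),
$$c_\theta=\mathit{cnt}_\theta(U)-\sum_{\sigma\supsetneq\theta}c_\sigma,\qquad d_\theta=\mathit{sum}_\theta(U)-\sum_{\sigma\supsetneq\theta}d_\sigma .$$
These recurrences give all $c_\theta$ and $d_\theta$ modulo $Q$ in time $O(k|F|^2)$.

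We have $\mathit{ex}_\theta(U)=d_\theta-|\theta|c_\theta$. By Lemma 3.3, all excesses vanish modulo $Q$ iff $U$ has no exceptional tuple. In that case $c_\theta$ counts the tuples of type $\theta$ in $U$ by Lemma 3.2(1), and it is smaller than $Q$. ∎

We call this procedure $\mathrm{Certify}(F,Z)$. Solving its recurrences separately for each row would cost $|F|^2$ per row. Instead, we solve the transposed system once, with a random right-hand side.

Call a row $x$ of a subinstance *active* if $D'_x$ contains an exceptional tuple.

**Theorem 3.5** *After a randomized preprocessing of $F$ in time $O(k|F|^2)$, any subinstance can be filtered in time $O(k|F|N')$ so that only active rows are kept. For a subinstance chosen independently of the preprocessing, each active row is lost with probability at most $N^{-5}$.*

*Proof.* Choose independent uniform residues $\rho_\sigma$ modulo $Q$ for $\sigma\in F$. In order of increasing size, solve
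$$\sum_{\theta\in F,\ \theta\subseteq\sigma}\beta_\theta\equiv\rho_\sigma,\qquad \sum_{\theta\in F,\ \theta\subseteq\sigma}\alpha_\theta\equiv|\sigma|\rho_\sigma\qquad(\sigma\in F).$$
Substituting (1) and exchanging the sums gives, for every $\tau$,
$$\sum_\theta\beta_\theta[\theta\subseteq\tau]\equiv\sum_\sigma\rho_\sigma u_\sigma(\tau),\qquad \sum_\theta\alpha_\theta[\theta\subseteq\tau]\equiv\sum_\sigma|\sigma|\rho_\sigma u_\sigma(\tau).$$
Hence, for every row $x$,
$$\sum_{\theta\in F}\bigl(\beta_\theta\,\mathit{sum}_\theta(D'_x)-\alpha_\theta\,\mathit{cnt}_\theta(D'_x)\bigr)\equiv\sum_{\sigma\in F}\rho_\sigma\,\mathit{ex}_\sigma(D'_x).\tag{2}$$
Compute the left side for all rows by Lemma 3.1, and keep the rows for which it is nonzero.

If $x$ is not active, the right side is zero. If $x$ is active, Lemma 3.3 gives a $\sigma$ for which $z=\mathit{ex}_\sigma(D'_x)$ lies between 1 and $k^2N$. Fix all random residues except $\rho_\sigma$. At most $\gcd(z,Q)\le z$ values of $\rho_\sigma$ make (2) vanish. Thus $x$ is lost with probability at most $k^2N/Q=N^{-5}$. ∎

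## 4. ALGORITHMS

We now combine the filter with sampling. In Sections 4.1 and 4.2 we assume that $\varnothing$ is not a type, so that it needs no witness. To ensure this, add to both relations a column holding the same fresh constant, and remove the resulting equality from the output. Whenever a type is added to $F$, we store the tuple that produced it.

### 4.1 Few types

Algorithm 1 alternates between sampling tuples and discarding the rows that take part only in known types. Its sampling budget grows whenever it finds a new type.

**Algorithm 1** Census for few types.

```
1: F := {∅};  R' := R;  P' := P
2: while R' × P' ≠ ∅ do
3:     N' := |R'| + |P'|;  s := 0
4:     while s < 4·N'·|F| do
5:         draw t uniformly from R' × P';  add T(t) to F;  s := s + 1
6:     if |F| ≥ N' then add all types of R' × P' to F and go to line 8
7:     filter (R', P') by Theorem 3.5, with a fresh preprocessing
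8: if |F| ≤ N and Certify(F, ∅) succeeds then return the resulting census
9: return the census obtained by enumerating D
```

**Theorem 4.1** *Algorithm 1 always returns the census, and its expected running time is $O(kKN)$.*

*Proof.* Correctness follows from Lemma 3.4. Since $|F|\le K+1$, a round of lines 3–7 costs $O(kKN')$. Indeed, line 6 enumerates tuples only if $N'\le|F|$, and line 7 is reached only if $|F|<N'$.

Fix the state at the start of a round. Call the round *bad* if more than $N'/4$ tuples of $R'\times P'$ are exceptional when sampling ends.

Let $Y_i=1$ if the $i$-th draw finds a new type. Also let $Y_i=1$ if, before that draw, sampling has ended or at most $N'/4$ exceptional tuples remain in $R'\times P'$. Otherwise let $Y_i=0$. As $|R'\times P'|\le N'^2/4$, each $Y_i$ equals 1 with probability at least $1/N'$, conditionally on the past.

Sampling ends after exactly $4N'f$ draws, where $f\ge1$ is the size of $F$ at that moment, and it has then found fewer than $f$ new types. A bad round therefore has $Y_1+\dots+Y_{4N'f}<f$ for some $f\ge1$. For fixed $f$, this sum stochastically dominates a binomial variable of mean $4f$. By the Chernoff bound,
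$$\Pr[\text{the round is bad}]\le\sum_{f\ge1}e^{-9f/8}<\frac12 .$$

A round that is not bad leaves at most $N'/2$ active rows. So each round multiplies the expected number of rows by at most $3/4$, and the expected sum of $N'$ over all rounds is at most $4N$. The loop thus costs $O(kKN)$, and so does line 8.

Line 9 costs $O(kN^2)$, which is $O(kKN)$ if $|F|>N$. Otherwise it is reached only if the filter has lost an active row, because until then all exceptional tuples stay inside $R'\times P'$. This has probability at most $4N\cdot N^{-5}$, so its expected cost is $O(k)$. ∎

### 4.2 Few frequent types

Accidental matches can produce many types that occur only once or twice. To avoid paying a join for each, Algorithm 2 keeps only frequent types in $F$ and lists the remaining tuples.

**Algorithm 2** Census with parameter $j$.

```
1: draw jN tuples of D independently and uniformly
2: F := {∅} together with the j types drawn most often (all, if fewer)
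3: preprocess F once by Theorem 3.5;  Z := ∅;  List(R, P)
4: if Certify(F, Z) succeeds then return its census, extended by Z
5: return the census obtained by enumerating D

List(R', P'):
6: filter (R', P')
7: if R' × P' = ∅ then return
8: if |P'| = 1 then add the exceptional tuples of R' × P' to Z and return
9: split P' into halves P1, P2;  List(R', P1);  List(R', P2)
```

**Lemma 4.2** *After line 2, the expected number of exceptional tuples is at most $3E_j+N$.*

*Proof.* Let $\pi$ and $\hat\pi$ be the true and empirical distributions of types, and let $s=jN$. Let $H$ consist of the $j$ most frequent types, or of all types if $K<j$, and let $G=F\setminus\{\varnothing\}$. Bars denote complements.

Since $\hat\pi(G)\ge\hat\pi(H)$, we have $\hat\pi(H\setminus G)\le\hat\pi(\overline H)$. Therefore
$$\pi(\overline G)\le\pi(\overline H)+\pi(H\setminus G)\le\pi(\overline H)+2\hat\pi(\overline H)+\sum_{\tau\in H}\max\{0,\ \pi(\tau)-2\hat\pi(\tau)\}.$$
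By Chebyshev's inequality, $\hat\pi(\tau)<\pi(\tau)/2$ has probability at most $4/(s\pi(\tau))$. So each term of the last sum has expectation at most $4/s$, and the expectation of $\pi(\overline G)$ is at most $3\pi(\overline H)+4/N$. Multiply by $|D|$ and use $|D|\le N^2/4$. ∎

**Theorem 4.3** *The census can be computed without error in expected time*
$$O\Bigl(k\log^2N\cdot\min_{j\ge1}\ j\,(N+E_j)\Bigr).$$

*Proof.* Consider Algorithm 2 with $j\le2N$. It is correct by Lemma 3.4. Fix $F$, and let $E$ be the number of exceptional tuples.

The calls of List at one depth receive disjoint sets of tuples. Every row kept by a call belongs to an exceptional tuple of that call. These calls therefore keep at most $2E$ rows in total, counted with repetition, and pass at most $4E$ rows to the next depth. The depth is $O(\log N)$ and $|Z|\le E$. Hence lines 1–4 cost $O(kj(N+E\log N))$, whether or not the filter loses rows.

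Consider the ideal execution in which every filter keeps exactly the active rows. It is determined by $F$, it lists all exceptional tuples, and it makes fewer than $2N$ calls on at most $N$ rows each. By a union bound, the actual execution differs from it with probability at most $2N^{-3}$. Thus line 5 has expected cost $O(k)$. By Lemma 4.2, the total expected time is $O(kj(N+E_j)\log N)$.

Now interleave the runs for all powers of two $j\le2N$ with a plain enumeration of $D$, and return the first result. This costs a factor $O(\log N)$. Rounding a value $j\le N$ up to a power of two at most doubles $j(N+E_j)$. For $j>N$, the plain enumeration meets the bound. ∎

For example, suppose that a constant number of types cover all but $O(N)$ tuples. The time is then $O(kN\log^2N)$, even if $K$ is of order $N$.

### 4.3 Consequences for inference

Let a consistent sample have negative examples $S_-$, and let $\theta_+$ be the intersection of the types of its positive examples, or $\Omega$ if there are none. By [5, Lemmas 3.2–3.4], a tuple $t$ is uninformative iff
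$$\theta_+\subseteq T(t)\qquad\text{or}\qquad\theta_+\cap T(t)\subseteq T(t')\ \text{ for some }t'\in S_-.$$
This condition depends only on types. The entropies of [5] count uninformative tuples, so they can be computed from the multiplicities. Given the census, the bottom-up, top-down, and fixed-depth lookahead strategies therefore run in time polynomial in $K$ and $k$, with no further search in the data.

**Corollary 4.4** *Equijoin inference can be performed without error in expected time $O(kKN)$ with at most $K$ questions. Moreover,*
$$K\le2^{\mathit{opt}(I)},$$
*and $K\le(e\,nm/\gamma)^\gamma$ if the join ratio $\gamma$ is positive.*

*Proof.* Compute the census and ask for the label of each witness. Return the intersection of the positive types, or $\Omega$ if there is none. This predicate contains the goal and is contained in every positive type, so it has the same result as the goal.

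Take two distinct types, named so that $\sigma\not\subseteq\tau$. The witness of $\tau$ is selected by $\tau$ but not by $\sigma$. Hence the $K$ types have different results as goals, and a binary decision tree for inference has at least $K$ leaves.

Finally, choose one of the $K$ types uniformly, and let $\pi_\omega$ be the probability that it contains $\omega\in\Omega$. Then $\sum_\omega\pi_\omega=\gamma$. A bit with mean $\pi$ has entropy at most $\pi\log(e/\pi)$. Subadditivity and concavity give
$$\log K\le\sum_\omega\pi_\omega\log(e/\pi_\omega)\le\gamma\log(e\,nm/\gamma).\qquad∎$$

For bounded join ratio, the time is thus linear in $N$ and polynomial in the number of attributes. The join ratios reported in [5] are all below 2.2.

The algorithms also apply to dependency discovery. Take two copies of a relation and tag each value with its attribute. The types are then the agree sets, including the full set. Hence the $K$ agree sets of a relation with $N$ rows and $n$ attributes can be computed in expected time $O(nKN)$.

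## 5. HARDNESS OF FASTER INFERENCE

An inference algorithm need not compute the census, so it might do better than Corollary 4.4. We show that this would speed up *Orthogonal Vectors* (OV): given sets $X,Y\subseteq\{0,1\}^d$ of size $L$, decide whether some $x\in X$ and $y\in Y$ have no common 1.

The best general bound that we know for OV is $L^{2-1/O(\log(d/\log L))}$ [2], which is not truly subquadratic when $d=\omega(\log L)$. Hardness of OV is often derived from the Strong Exponential Time Hypothesis. We do not assume it, since a refutation of the Exponential Time Hypothesis has been announced (it is cited in [19], and we have not examined it). Our reductions are unconditional, and they give lower bounds only to the extent that OV itself is hard.

### 5.1 The instance

Let $b=\max\{2,\lceil\sqrt d\,\rceil\}$. Pad the vectors with zeros and cut each vector $x$ into pieces $x^1,\dots,x^b$ of $b$ bits. Identify $\{0,1\}^b$ with $V=\{0,\dots,2^b-1\}$. The attributes are $A_l$ and $B_{l,u}$, for $1\le l\le b$ and $u\in V$.

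A *box* is a sequence $U=(U_1,\dots,U_b)$ of subsets of $V$. We identify it with the predicate $\{(A_l,B_{l,u})\mid u\in U_l\}$.

For $x\in X$, $1\le i\le b+1$, $v\in V$, and $S\subseteq\{1,\dots,b\}$, let $\mathit{box}(x,i,v,S)$ have $U_l=\varnothing$ for $l\notin S$ and, for $l\in S$,
$$U_l=\begin{cases}\{x^l\}&\text{if }l<i,\\ \{0,\dots,v\}&\text{if }l=i,\\ V&\text{if }l>i.\end{cases}$$
Let $\mathcal B$ be the family of these boxes with $S\ne\{1,\dots,b\}$. It has at most $L(b+1)4^b$ members.

The family $\mathcal B$ is closed under intersection. Indeed, take two members, and call first the one with the larger $i$, breaking ties by the smaller $v$. Each component of the first is contained in, or disjoint from, the corresponding component of the second. So their intersection is obtained from the first by shrinking $S$.

The relation $R$ has a row $r_x$ for each $x\in X$ and one more row $r_*$:
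$$r_x[A_l]=(l,x^l),\qquad r_*[A_l]=(l,*).$$
The relation $P$ has a row $p_y$ for each $y\in Y$ and a row $p_U$ for each $U\in\mathcal B$:
$$p_y[B_{l,u}]=(l,u)\ \text{ if $u$ is orthogonal to $y^l$},\qquad p_U[B_{l,u}]=(l,*)\ \text{ if }u\in U_l .$$
All other cells of $P$ hold a value absent from $R$. The types are
$$T(r_*,p_U)=U,\qquad T(r_*,p_y)=T(r_x,p_U)=\varnothing,$$
$$T(r_x,p_y)=\mathit{box}\bigl(x,\ b+1,\ 0,\ \{l\mid x^l\text{ is orthogonal to }y^l\}\bigr).$$
This instance $I$ has $k=2^{O(b)}$ and $N=L\,2^{O(b)}$, and it can be built in time $L\,2^{O(b)}$.

### 5.2 The reduction

We use the theorem of Gilbert and Moore [12]: for any positive probability distribution $\pi$ on a finite ordered set, there is a search by threshold questions that identifies each element $v$ within $\log(1/\pi(v))+2$ questions.

**Lemma 5.1** *If there is no orthogonal pair, then $\mathit{opt}(I)\le\log L+6b$.*

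*Proof.* In this case the types are exactly the members of $\mathcal B$. A goal with a nonempty result is equivalent to the intersection of the types it selects, so we may take it to be a box $U\in\mathcal B$. For any $W\in\mathcal B$, one question tells whether $U\subseteq W$.

For each $l$, first ask about the box with $\varnothing$ in position $l$ and $V$ elsewhere. If all $b$ answers are negative, the goal has an empty result. Otherwise they determine $S=\{l\mid U_l\ne\varnothing\}$.

Process the positions $l\in S$ in increasing order. We maintain that the components already processed are known singletons, and that the set $X'$ of vectors of $X$ agreeing with them is nonempty. Initially $X'=X$.

For $z\in X'$, the box $\mathit{box}(z,l,v,S)$ contains $U$ iff $\max U_l\le v$. Let $X'_v=\{z\in X'\mid z^l=v\}$, and find $v=\max U_l$ by the Gilbert–Moore search for
$$\pi(v)=\tfrac12\bigl(|X'_v|/|X'|+2^{-b}\bigr).$$
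If there is some $z\in X'_v$, also ask about $\mathit{box}(z,l+1,\max V,S)$, which contains $U$ iff $U_l=\{v\}$. On a positive answer, continue with $X':=X'_v$. Such a step costs at most $\log(|X'|/|X'_v|)+4$ questions.

In every other case we stop, after at most $b+4$ questions in this step. To see that $U$ is then known, write $U=\mathit{box}(x,i,w,S)$. If $i>l$, then $x\in X'_v$ and $U_l=\{v\}$, so we would have continued. Hence $i\le l$. It follows that $U_l=\{0,\dots,v\}$ and that all later components in $S$ equal $V$.

The logarithms telescope, so the total is at most $b+\log L+4b+b$. ∎

**Theorem 5.2** *Let $c\ge0$ and $0<\delta<1$ be constants. Suppose that an equijoin inference algorithm is correct with probability at least $2/3$ for every instance and goal, and runs in expected time*
$$O\bigl(k^cN\,2^{(1-\delta)\mathit{opt}(I)}\bigr).$$
*Then OV has a bounded-error algorithm running in time $L^{2-\delta}\,2^{O(\sqrt d)}$. The same follows from expected time $O(k^cNK^{1-\delta})$.*

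*Proof.* The second assertion follows from the first, since $K\le2^{\mathit{opt}(I)}$.

Build $I$ and run the algorithm, answering every question negatively. These are the answers for the goal $\Omega$, which selects nothing because all types are boxes and $b\ge2$.

If there is no orthogonal pair, Lemma 5.1 bounds the expected time by an explicit $M=L^{2-\delta}2^{O(b)}$. Accept if the run exceeds $10M$ steps or asks about a tuple $(r_x,p_y)$ with $x,y$ orthogonal. Reject otherwise. Without an orthogonal pair, we accept with probability at most $1/10$.

Suppose now that $x,y$ are orthogonal, and let $\tau=T(r_x,p_y)$. The box $\tau$ has no empty component, so every tuple it selects comes from an orthogonal pair. With the same random choices, the runs for the goals $\Omega$ and $\tau$ coincide until such a tuple is asked about.

The first run outputs a predicate with an empty result with probability at least $2/3$, and the second with probability at most $1/3$. Hence the untruncated first run asks about such a tuple with probability at least $1/3$, and in that event we accept. A constant number of repetitions separates $1/3$ from $1/10$. ∎

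For $d=o(\log^2L)$, the resulting time is $L^{2-\delta+o(1)}$. The theorem places no separate limit on the number of questions, and it allows uninformative ones.

## 6. HARDNESS FOR SEMIJOINS

In semijoin inference [5], the user labels rows of $R$, and $\theta$ selects $r$ if $\theta\subseteq T(r,p)$ for some $p\in P$. For equijoins with bounded $\mathit{opt}(I)$, Corollary 4.4 gives time $O(kN)$ and a bounded number of questions. The analogous statement for semijoins would give a fast algorithm for OV in every dimension $L^{o(1)}$.

**Theorem 6.1** *Let $c\ge0$ and $0<\delta<1$ be constants. Suppose that a semijoin inference algorithm is correct with probability at least $2/3$ for every instance and goal. Suppose also that, on instances where one question suffices, it uses in expectation $O(k^cN^{2-\delta})$ time and $O(k^cN^{1-\delta})$ questions. Then OV has a bounded-error algorithm running in time $O(d^{c+2}L^{2-\delta})$.*

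*Proof.* Assume $d\ge2$. Use the attributes $A_l$ and $B_{l,u}$, for $1\le l\le d$ and $u\in\{0,1\}$.

The relation $R$ has the rows $r_x$ for $x\in X$, with $r_x[A_l]=(l,x_l)$. The relation $P$ has the rows $p_y$ for $y\in Y$, and the rows $h_{x,i}$ for $x\in X$ and $1\le i\le d$:
$$p_y[B_{l,u}]=(l,u)\ \text{ if }u\,y_l=0,\qquad h_{x,i}[B_{l,u}]=(l,x_l)\ \text{ if }l\ne i .$$
All other cells hold a value absent from $R$. Thus $k=3d$ and $N=O(dL)$.

Let $\nu_i=\{(A_l,B_{l,u})\mid l\ne i,\ u\in\{0,1\}\}$. Then $T(r_x,h_{x,i})=\nu_i$ for every $x$. Moreover, every type is contained in some $\nu_i$, except for the types $T(r_x,p_y)$ of orthogonal pairs, which are contained in none.

If there is no orthogonal pair, a predicate selects all of $R$ when it is contained in some $\nu_i$, and nothing otherwise. So one question suffices. If $x,y$ are orthogonal, then $\tau=T(r_x,p_y)$ selects $r_x$, and it selects only rows whose vectors have an orthogonal partner.

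Run the algorithm with negative answers, as for the goal $\Omega$. Whenever it asks about a row $r_x$, compare $x$ with all of $Y$ in time $O(dL)$. Accept if an orthogonal pair is found, or if the time or the number of questions exceeds twenty times its promised bound. Reject otherwise.

Without an orthogonal pair, we accept with probability at most $1/10$. With one, comparing the goals $\Omega$ and $\tau$ as in Theorem 5.2 shows that we accept with probability at least $1/3$. Each run takes time $O(d^{c+2}L^{2-\delta})$, and a constant number of runs suffices. ∎

## 7. CONCLUSIONS AND FUTURE WORK

We have shown that equijoin inference does not need the Cartesian product when there are few types, or when few types cover almost all tuples. Two aggregates per known type detect and locate whatever is missing. As a result, the work of the machine is at most $O(k\,2^{\mathit{opt}(I)}N)$ in expectation, and the base 2 cannot be lowered without a truly subquadratic algorithm for OV in dimension $o(\log^2L)$. With projection, an OV barrier appears even where one question suffices, for algorithms that ask truly sublinearly many questions.

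Our results are theoretical, and we have not evaluated the algorithms experimentally. We leave open whether the bound $O(kKN)$ can be attained deterministically, and whether $j(N+E_j)$ in Theorem 4.3 can be lowered to $jN+E_j$. It would also be useful to handle order comparisons and joins of more than two relations. The proof of Lemma 3.3 does not depend on the nature of the predicates, so the obstacle there is the cost of computing the two aggregates.
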